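# Optimal Random Stepsizes in Fixed Dimension: Lyapunov Exponents of Gradient Descent beyond Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

On univariate convex functions of condition number $\kappa$, i.i.d. random stepsizes speed up gradient descent by a factor of order $\sqrt\kappa$. Altschuler and Parrilo proved this, extended it to separable functions, and left the non-separable case open. We show that in every fixed dimension $d\ge3$, the best speed-up guaranteed by i.i.d. nonnegative stepsizes lies between $\kappa^{c_d/\log\log\kappa}$ and $\kappa^{C\log\log\log\kappa/\log\log\kappa}$. Three variables thus rule out all polynomial acceleration, although the speed-up exceeds every power of $\log\kappa$. Every stepsize law that accelerates quadratics polynomially has a positive Lyapunov exponent on some ridge-regularized sum of squared ReLUs in $\mathbb R^3$. The nearly matching speed-up is attained by an explicit Pareto law.

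## 1 Introduction

Gradient descent leaves its user one choice, the sequence of stepsizes. A constant stepsize needs of order $\kappa$ iterations for each digit of accuracy. Occasional long steps can do better, and the simplest way to schedule them is to draw all stepsizes independently from one distribution.

Let $\mathcal F_d(\kappa)$ be the class of $\kappa^{-1}$-strongly convex functions on $\mathbb R^d$ with $1$-Lipschitz gradient. For $f\in\mathcal F_d(\kappa)$ with minimizer $x^*$ and a probability measure $\mu$ on $[0,\infty)$, we study
$$x_{t+1}=x_t-h_t\nabla f(x_t),\qquad h_0,h_1,\ldots\ \text{i.i.d. with law }\mu. \tag{1}$$
Performance is measured by the almost sure growth rate of $\log|x_t-x^*|$, the **Lyapunov exponent** of the iteration. The best constant stepsize guarantees an exponent of about $-2/\kappa$.

Altschuler and Parrilo [1] showed that Arcsine-distributed inverse stepsizes give an exponent of about $-2/\sqrt\kappa$ on every univariate or separable function. They asked whether acceleration by random stepsizes extends beyond separability. Their proof needs commuting Hessians, so it does not cover general functions even of a few variables. We answer the question for i.i.d. stepsizes in every fixed dimension $d\ge3$.

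**Divergence in Dimension Three.** One might expect an iteration complexity $\kappa^{\gamma_d}$, with $\gamma_1=1/2$ and $\gamma_d$ growing gradually with $d$. In fact $\gamma_3=1$. Theorem 3.2 shows that every law which accelerates quadratics polynomially diverges almost surely on a function of the form
$$f(x)=\frac m2|x|^2+\frac12\sum_{i=1}^n\langle a_i,x\rangle_+^2,\qquad x\in\mathbb R^3. \tag{2}$$
This is a squared perceptron loss with three features and a ridge penalty. It is fixed before any stepsize is drawn.

**Acceleration in Every Fixed Dimension.** A large speed-up survives nonetheless. Theorem 3.4 shows that Pareto stepsizes with tail index slightly below one gain a factor $\kappa^{c_d/\log\log\kappa}$ on all of $\mathcal F_d(\kappa)$. No separability or continuity of the Hessian is required.

**Outline and Contributions.** Section 3 states three results.

- **Impossibility:** no i.i.d. law improves the exponent of $\kappa$ in dimension three. In particular, the Arcsine schedule can diverge there. (Proof in Appendix B)
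- **A nearly optimal law:** an explicit heavy-tailed law accelerates every smooth strongly convex function of a fixed number of variables. (Proof in Appendix C)
- **The optimal speed-up:** together, these determine the logarithm of the best speed-up, for each $d\ge3$, up to a factor $O_d(\log\log\log\kappa)$.

Section 2 reviews earlier work, and Section 4 lists what remains open.

## 2 Related Work

**Random stepsizes.** Young [2] accelerated gradient descent on quadratics with Chebyshev stepsizes. The corresponding Arcsine law was studied for quadratics in [3, 4]. The closest work to ours is [1], which proves that this law has exponent $\log\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ on all separable functions, and that this is optimal.

**Structured schedules.** The deterministic silver schedule has complexity $\kappa^{\log_{1+\sqrt2}2}$ in every dimension [5]. Lower bounds for predetermined schedules appear in [6–9]. They adapt a high-dimensional function to the given stepsizes, so they do not apply when the function must be chosen first. Randomized schedules with recursive structure beat the silver exponent on smooth convex functions [10, 11]. Our results show that already in dimension three, no i.i.d. law comes close to these schedules.

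**Random homogeneous maps.** Lyapunov exponents of random matrix products go back to Furstenberg and Kesten [12]. Kogler, Schwarz and Kittle [13] treat random compositions of positively homogeneous maps by writing the logarithm of the norm as an additive cocycle over a Markov chain of directions. We use this decomposition for gradient steps on (2). Their law of large numbers assumes a unique stationary measure, which we cannot verify for arbitrary $\mu$. We instead bound the drift of the cocycle over random blocks, uniformly in the initial direction.

**Length of gradient curves.** Manselli and Pucci [14] used mean width to bound the length of steepest descent curves in fixed dimension. The method was extended to self-contracted and related curves in [15, 16]. Lemma C.3 adapts it to perturbed flows seen from a moving frame. We also use a Pliss-type selection of scales [17], the exponential tilting familiar from Kesten–Goldie theory [18], and a Campanato-type iteration over time scales.

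## 3 The Optimal Speed-up in Fixed Dimension

**Setup and Notation.** Let $\lambda_d(\mu,\kappa)$ be the infimum of all $\lambda$ such that, for every $f\in\mathcal F_d(\kappa)$ and every $x_0$, the iteration (1) satisfies
$$\limsup_{t\to\infty}\tfrac1t\log|x_t-x^*|\le\lambda\quad\text{almost surely.}$$
The **optimal speed-up** is $S_d(\kappa)=\kappa\sup_\mu(-\lambda_d(\mu,\kappa))$. Constant stepsizes give $S_d(\kappa)\ge2$, and [1] gives $S_1(\kappa)\sim2\sqrt\kappa$.

Throughout, $\mathcal L=\log\log\kappa$ and $\kappa$ is sufficiently large. The positive constants $c,C$ are absolute, while $c_d,C_d$ may depend on $d$. We write $\log^-t=\max(-\log t,0)$.

**Theorem 3.1** (Optimal speed-up). *For every $d\ge3$ and all $\kappa\ge\kappa_0(d)$,*
$$\kappa^{c_d/\mathcal L}\le S_d(\kappa)\le\kappa^{C\log\mathcal L/\mathcal L}.$$

**Divergence.** The upper bound follows from the next theorem. Its examples are extended to $\mathbb R^d$ by adding a quadratic in the remaining coordinates.

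**Theorem 3.2** (Divergence in dimension three). *For large $\kappa$, every probability measure $\mu$ on $[0,\infty)$ satisfies at least one of the following.*

1. *For some $\lambda\in[1/\kappa,1]$, the iteration on $f(x)=\lambda x^2/2$ from $x_0=1$ satisfies $\lim\frac1t\log|x_t|\ge-\kappa^{-1+C\log\mathcal L/\mathcal L}$ almost surely.*
2. *There is $f\in\mathcal F_3(\kappa)$ of the form (2), with $n\le\log\kappa$, such that for every $x_0\ne0$ we have $\liminf\frac1t\log|x_t|>0$ almost surely.*

By [1, Theorem 1.2], the Arcsine schedule has exponent $\log\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ on each of these quadratics. It therefore violates the first alternative.

**Corollary 3.3.** *For all large $\kappa$, there is a function in $\mathcal F_3(\kappa)$ on which the Arcsine schedule almost surely diverges exponentially, from every non-optimal starting point.*

**Acceleration.** For $q\in(0,1)$, let $H\ge1$ satisfy $\mathbb P(H>t)=q\,t^{-(1-q)}$ for $t\ge1$. The lower bound in Theorem 3.1 is attained by
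$$h=K^{-4}\min(H,\,4\kappa K^4). \tag{3}$$

**Theorem 3.4** (Acceleration in fixed dimension). *Let $d\ge1$ and $\kappa\ge\kappa_0(d)$. There are $K\le(\log\kappa)^C$ and $q\asymp_d1/\mathcal L$ such that the law $\mu$ of (3) satisfies*
$$\lambda_d(\mu,\kappa)\le-\kappa^{-1+c_d/\mathcal L}.$$
*Moreover, for $f\in\mathcal F_d(\kappa)$ and $\delta\in(0,1)$, the expected number of steps until $|x_t-x^*|\le\delta|x_0-x^*|$ is at most $\kappa^{1-c_d/\mathcal L}\log(e/\delta)$.*

## 4 Limitations and Extensions

**The plane.** Theorem 3.4 holds for $d=2$, but our counterexample uses three coordinates. We do not know whether $S_2(\kappa)$ grows polynomially.

**The remaining gap.** The exponents in Theorem 3.1 differ by a factor of order $\log\log\log\kappa$. The constants are not optimized, and the proofs require very large $\kappa$.

**Other stepsize processes.** We do not treat negative stepsizes. It would also be interesting to know how much memory a stepsize generator needs for polynomial acceleration.

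## 5 Conclusion

The speed-up from i.i.d. stepsizes is of order $\sqrt\kappa$ for one variable and $\kappa^{(\log\log\kappa)^{-1+o(1)}}$ for any fixed number $d\ge3$ of variables. The obstruction is a homogeneous piecewise quadratic with a positive Lyapunov exponent, and a Pareto law nearly reaches the limit it imposes.

## References

[1] J. M. Altschuler, P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the Arcsine stepsize schedule. arXiv:2412.05790.

[2] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.

[3] L. Pronzato, A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. *Comput. Optim. Appl.*, 2011.

[4] Z. Kalousek. Steepest descent method with random step lengths. *Found. Comput. Math.*, 2017.

[5] J. M. Altschuler, P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.

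[6] J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

[7] Y. Ye, K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.

[8] K. Liu, Y. Ye. Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873.

[9] Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[10] On randomization in smooth convex optimization and beating the silver exponent. arXiv:2612.42935.

[11] Stepsize-based acceleration of gradient descent with unknown smoothness constants. arXiv:2612.49304.

[12] H. Furstenberg, H. Kesten. Products of random matrices. *Ann. Math. Statist.*, 1960.

[13] C. Kogler, T. Schwarz, S. Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep Leaky ReLU networks. arXiv:2602.10949.

[14] P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 1991.

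[15] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 2015.

[16] A. Daniilidis, R. Deville, E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. *J. Optim. Theory Appl.*, 2019.

[17] V. A. Pliss. On a conjecture of Smale. *Differ. Uravn.*, 1972.

[18] C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.*, 1991.

## A Organization of the Appendix

Appendix B proves Theorem 3.2 and Appendix C proves Theorem 3.4. They are independent, and each has its own notation. Each opens with an informal sketch and deduces its theorem from estimates that are proved afterwards.

## B Proof of the Divergence Theorem

### B.1 Idea of proof

Write $x=(r,z,y)$. Stiff terms confine $y$ to a corridor of width about $r/N$. Then $N$ softer terms drive $z$ along the corridor in a zigzag. A long step in the zigzag throws the iterate against a wall, and further long steps bounce it between the walls with growing amplitude. If $|y|$ reaches $r$, the bounce is converted into growth of $r$. This resets $z/r$, so the zigzag starts again at a larger scale.

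The long steps responsible for acceleration also make large bounces likely. They win the race against the zigzag so often that the logarithm of the norm has positive drift.

### B.2 Choice of scales

Put $q=C_0\log\mathcal L/\mathcal L$, where $C_0$ is an absolute constant fixed in Section B.6. No other constant will depend on $C_0$. Assume that alternative 1 fails with the exponent $-1+4q$. Define
$$\bar\mu(s)=\mathbb P(h>s),\qquad M(s)=\mathbb E[h;\,h\le s],\qquad A(s)=\mathbb E\min(h,s).$$

For $2\le s\le\kappa$ and $\lambda$ uniform on $[1/s,2/s]$, local integrability of the logarithm gives
$$\mathbb E_\lambda\mathbb E_h\log^-|1-h\lambda|\le CM(2s)/s. \tag{4}$$
So for almost every $\lambda$, the exponent $\mathbb E\log|1-h\lambda|$ exists, and by assumption it is below $-\kappa^{-1+4q}$. Since $|1-h\lambda|\ge2$ for $h>3s$, averaging yields
$$s\bar\mu(s)\le CM(s)\quad(6\le s\le3\kappa),\qquad M(2\kappa)\ge c\kappa^{4q}.$$
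In this range $A\le CM$, and $d\log A/d\log s=s\bar\mu(s)/A(s)\le1-c$. Hence, for $6\le s\le s'\le3\kappa$,
$$M(2s)\le CM(s),\qquad \frac{A(s')}{s'}\le\Big(\frac s{s'}\Big)^c\frac{A(s)}s,\qquad M(\kappa)\ge\kappa^{3q}. \tag{5}$$

Fix $\Lambda=10^{10}$ and $\tau=10^{-20}$. Call $s\in[6/\tau,\kappa/2]$ **visible** if $M(2s)\ge2^{q/2}M(s)$. A visible scale satisfies
$$\mu((s,2s])\ge cqA(s)/s. \tag{6}$$

We use three patterns of consecutive stepsizes.

- An **$s$-wait** draws stepsizes until their sum exceeds $\tau s$.
- An **$s$-kick** is an $s$-wait whose last step lies in $(s,2s]$.
- An **$s$-release** consists of steps of size at most $\tau s$, until their sum exceeds $s$, followed by an $s$-kick.

**Lemma B.1.** *Let $s$ be visible. The last step $H$ of an $s$-wait satisfies*
$$\mathbb P(H\in E)\ge c\,\mu(E)\,s/M(s)\qquad\text{for Borel }E\subset(s,\infty). \tag{7}$$
*The stepsize sequence begins with an $s$-kick with probability at least $cq$, and likewise with an $s$-release. The expected number of draws until either pattern is completed or violated is at most $3s/A(s)$.*

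*Proof.* We have $\mathbb P(H\in E)=\mu(E)\,\mathbb E[\text{number of draws}]$. By Wald's identity, the expectation is at least $\tau s/A(\tau s)$. This gives (7), and with (6) the claim for kicks.

For releases, put $\sigma=\tau s$ and $n=\lceil8s/M(\sigma)\rceil$. Since $\bar\mu(\sigma)\le CM(\sigma)/\sigma\le C(1-\bar\mu(\sigma))$, the first $n$ steps are all at most $\sigma$ with probability at least $c$. Given this event, their sum has mean at least $8s$ and variance at most $\sigma$ times the mean. By Chebyshev's inequality it exceeds $s$ with probability at least $1/2$.

Finally, $\sum\min(h,s)\le3s$ over the draws up to completion or violation, so Wald's identity gives the last claim. ∎

**Lemma B.2.** *There are an absolute constant $a>0$, a number $\theta\ge q$, an integer $N\in[(\log\kappa)^{1/5},(\log\kappa)^{1/4}]$, and visible scales $s_0,\ldots,s_{N+1}$ with $s_0\ge(\log\kappa)^c$ and $s_{i+1}\ge s_i\log\kappa$, such that:*

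*(a) $A(Ns_i)\le CN^{(1+a/2)\theta}A(s_i)$ for $0\le i\le N$.*

*(b) With probability at least $cN^{-1+(1+a)\theta}/\mathcal L$, the stepsize sequence begins with consecutive $s_0$-waits whose last steps $H_j\in(s_0,Ns_0]$ satisfy $\prod_j(H_j/s_0)\ge N$.*

*Proof.* The constant $a\le1/2$ is chosen below. Let $k=\lceil16/a\rceil$, and let $U$ be the largest power of two with $U^{k+1}\le(\log\kappa)^{1/4}$. Then $U^k\ge(\log\kappa)^{1/5}$.

*A window of nearly maximal slope.* A window is an interval $[U^j,U^{j+1}]\subset[U,\kappa]$, and its slope is $\log_U(M(U^{j+1})/M(U^j))$. Call it rich if the slope is at least $q$. By (5), all slopes are at most $C$, and there are at least $c\log\kappa/\mathcal L^2$ rich windows.

Start at the first rich window. Whenever one of the next $\lceil\sqrt{\log\kappa}\rceil$ rich windows has more than $1+a/4$ times the current slope, move to it. This stops after $O(\log(1/q))$ moves, long before the rich windows are exhausted. Let $[V,UV]$ be the final window and $\theta$ its slope.

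*The scale $s_0$.* Let $s_0$ minimize $M(s)s^{-(1-a)\theta}$ over the powers of two in $[V,UV]$. Write $UV=2^ns_0$ and $m_j=M(2^js_0)/M(s_0)$. Then $n\ge1$ and
$$m_j\ge2^{j(1-a)\theta}\quad(j\le n),\qquad m_n\ge U^{a\theta}2^{n(1-a)\theta}.$$
In particular, $s_0$ is visible.

Put $p=1-(1+a)\theta$ and $\beta=2^{p-1}$. Let $Y=H/s_0$, where $H$ ends an $s_0$-wait. By (7) and summation by parts,
$$\mathbb E[Y^p;\,1<Y\le U]\ge c\sum_{j=1}^n\beta^j(m_j-m_{j-1})\ge c\Big(U^{a\theta}2^{-2a\theta n}-1+(1-\beta)\sum_{j=1}^{n-1}2^{-2a\theta j}\Big).$$
If $2a\theta n\le1$, the bracket is at least $U^{aq}/2-1$, which tends to infinity. Otherwise it is at least $c/a-2$, because $1-\beta\ge c\theta$. Fix $a$ so that the expectation is at least $2$ in both cases. This forces $p>0$.

*The integer $N$.* Tilt the law of $Y$ on $(1,U]$ by $Y^p$ and normalize it. For i.i.d. factors with this law, the first product that is at least $U^k$ lies below $U^{k+1}$. So there is a power of two $N\in[U^k,U^{k+1})$ such that it lies in $[N,2N)$ with probability at least $1/\log_2U$. The normalizing constant is at least one. Undoing the tilt therefore gives probability at least $(2N)^{-p}/\log_2U$, which is (b).

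*The other scales.* For $1\le i\le N+1$, choose a visible $s_i$ in the $(6ki)$-th rich window after $[V,UV]$. Consecutive scales differ by a factor of at least $U^{5k}\ge\log\kappa$. All windows involved have slope at most $(1+a/4)\theta$. Hence $M(Ns_i)/M(s_i)\le(NU^2)^{(1+a/4)\theta}\le N^{(1+a/2)\theta}$ for $i\le N$, which gives (a). ∎

### B.3 The objective

Put $\delta=1/(5N)$, $w=100\delta$ and $b_i=-1/10+i\delta$. Consider the five **stiff forms**
$$W_\pm=\pm y-wr,\qquad R_\pm=\pm y-r,\qquad Z=-r-z/1000,$$
and the **zigzag forms**
$$\ell_i=b_ir-z+(-1)^iy/2,\qquad1\le i\le N.$$
Let $c_i=\xi\Lambda/s_i$, with $\xi\in[1,2]$ chosen below. Note that $c_{i+1}\le N^{-4}c_i$. Give the stiff forms weight $c_\ell=c_0$ and give $\ell_i$ weight $c_i$. Set
$$g=\frac12\sum_\ell c_\ell\,\ell_+^2,\qquad f=g+\frac m2|x|^2.$$

Write $s_*=s_{N+1}$. By (4), we can choose $m\in[1/s_*,2/s_*]$ with $\mathbb E\log^-|1-hm|\le CA(s_*)/s_*$. Since $s_0\to\infty$, the function $f$ belongs to $\mathcal F_3(\kappa)$.

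Call a step a **flip** if $hm>1$. By (5) and (6), the probability $\varpi$ of a flip satisfies
$$\mathbb E\log^-|1-hm|\le C\mathcal L\,\varpi,\qquad \varpi\le(\log\kappa)^{-c}\,\bar\mu(s_N). \tag{8}$$

Since $\nabla g$ is positively homogeneous, $x_t=u_t\prod_{j<t}|1-h_jm|$, where
$$u_{t+1}=\pm u_t-\tilde h_t\nabla g(u_t),\qquad \tilde h=h/|1-hm|,$$
and the minus sign occurs exactly at flips. For non-flips $\tilde h\ge h$, and $\tilde h\le2h$ when $h\le s_*/4$. From now on $(r,z,y)$ are the coordinates of $u$, and primes denote values after a step. A **period** is a stretch of steps up to and including the next flip.

A form is **active** if it is positive. Its **load** in a step is $\tilde hc_\ell\ell(u)_+$, and it displaces $u$ by its load times $-\nabla\ell$. Let $J$, $\nu$, $\rho$ be the total loads of the $\ell_i$, of $W_\pm$ and of $R_\pm$, respectively. We have
$$J\le w^2\nu\qquad\text{if } r\ge0,\ z\ge-r,\ |y|>2wr, \tag{9}$$
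because then $\ell_i\le|y|/w$ and $\max W_\pm\ge|y|/2$.

The forms have $O(N^3)$ possible active sets. So $\nabla g(u)=Qu$ for one of $O(N^3)$ symmetric matrices $0\preceq Q\preceq10c_0I$, each proportional to $\xi$. Let $\chi(h)$ be the maximum of $\log^-|1-\tilde h\lambda|$ over all their eigenvalues $\lambda$. A non-flip decreases $\log|u|$ by at most $\chi(h)$. A flip does not decrease it, because $\langle u,\nabla g(u)\rangle\ge0$.

For each eigenvalue and each $t\ge0$, the set of $\xi$ with $|1-\tilde h\lambda|\le e^{-t}$ has measure at most $Ce^{-t}$. A union bound shows that the average of $\chi(h)$ over $\xi$ is at most $C\log N$. Also $\chi(h)\le Ch/s_0$ when $h\le cs_0$. We can therefore fix $\xi$ with
$$\mathbb E\chi(h)\le C\mathcal L\,A(s_0)/s_0. \tag{10}$$

Finally, with $\varepsilon=10^{-6}$, define the cones
$$\mathcal S=\{r>0,\ |z|\le r/40\},\qquad\mathcal B=\{u\ne0:\max(R_+,R_-,Z)\ge\varepsilon|u|\}.$$

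### B.4 Main estimates and deduction of Theorem 3.2

**Lemma B.3** (Geometry). *Let $u\neq0$.*

*(a) If $\max(r,z)\le\varepsilon|u|$, then $u\in\mathcal B$.*

*(b) The coordinate $z$ does not decrease at non-flips. From the state $u$, all states up to the end of the period have norm at least $\max(r,z)/2$.*

*(c) From $u\in\mathcal B$, a non-flip $h>s_0$ leads to a point of $\mathcal S$ with $r'\ge|u|$. So does an $s_0$-kick.*

*(d) If $r\ge0$ and $z\ge r/40$, then every flip from $u$ leads into $\mathcal B$.*

**Proposition B.4** (Doubling). *From any point of $\mathcal S$, with probability at least $1-C\mathcal L^{-5}$, the chain reaches a point of $\mathcal S$ with at least twice the $r$-coordinate before the next flip.*

*Proof of Theorem 3.2.* We show that $\log|x_t|$ has positive drift over two periods, uniformly in the initial state.

*Losses.* Define the loss of a period as $\log(|u_{\rm start}|/\min_t|u_t|)$. Wait until the chain is outside $\mathcal B$ or a step $h>s_0$ is drawn. By Lemma B.3(a)–(c), the remaining loss is at most $\log(2/\varepsilon)$. By Wald's identity, (6) and (10), the expected loss is at most
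$$\mathbb E\chi/\bar\mu(s_0)+C\le C\mathcal L^2.$$
By (8), the factors $|1-hm|$ cost at most a further $C\mathcal L$ per period in expectation.

*Gains.* Let $G=\lceil\mathcal L^4\rceil$. Say that a period gains if its final value of $|u|$ is at least $2^G/6$ times its minimal value.

After a visit to $\mathcal B\cup\mathcal S$, the current period gains with probability at least $cq$. Indeed, on $\mathcal S\setminus\mathcal B$ we have $r\ge|u|/3$, while from $\mathcal B$ a kick leads to $\mathcal S$ with $r'\ge|u|$. Now apply Proposition B.4 $G$ times, followed by Lemma B.3(b).

Call a non-flip a crossing if it leads from a point outside $\mathcal B$ with $r,z\ge0$ to a point with $r'<0$. A crossing needs an active zigzag form. Hence $z<r/10+|y|/2$, and together with $|y|<r+\varepsilon|u|$ this gives $|u|\le3r$. It also needs $J>10r$, so $z'\ge3|u|$. Therefore a period with $G$ crossings gains.

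We claim that with probability at least $1/2$, either the first period contains $G$ crossings, or $\mathcal B\cup\mathcal S$ is visited no later than the start of the second period. By Lemma B.3(d), this can fail only if the first flip is drawn at a state with $\min(r,z)<0$, before any such visit and before the $G$-th crossing. Consider all draws of the first period made in these circumstances.

- If $z<0$, then $r>0$ by Lemma B.3(a), and $\max(\ell_{N-1},\ell_N)\ge|z|$. A non-flip $h>s_N$ makes $z$ nonnegative until the flip.
- If $r<0$, then $z>0$ and $|y|+|r|<\varepsilon|u|$, so no zigzag form is active. A non-flip $h>s_N$ makes $r$ nonnegative. Returning to $r<0$ requires a crossing.

Thus at most $G+3$ of these draws exceed $s_N$, and their expected total number is at most $(G+3)/\bar\mu(s_N)$. One of them is a flip with probability at most $(G+3)\varpi/\bar\mu(s_N)$, which tends to zero by (8). This proves the claim. Consequently, one of any two consecutive periods gains with conditional probability at least $cq$.

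*Law of large numbers.* Let $D_j$ be the increment of $\log|x|$ over the $j$-th block of two periods. We have shown that
$$\mathbb E[\min(D_j,G)\mid\text{past}]\ge cqG-C\mathcal L^2\ge2.$$
Let $\zeta_j$ be the sum of $\chi(h)+\log^-|1-hm|$ over the block. The $\zeta_j$ are i.i.d. and integrable, and they bound all decreases within their blocks. Choose $b$ with $\mathbb E[\zeta_1;\zeta_1>b]\le1$. Then
$$D_j\ge\max(\min(D_j,G),-b)-\zeta_j\mathbf 1_{\zeta_j>b}.$$
The strong laws for bounded martingale differences and for i.i.d. variables give $\liminf\frac1n\sum_{j\le n}D_j\ge1$. The block lengths are i.i.d. with mean $2/\varpi$, and $\zeta_j/j\to0$. Hence $\liminf\frac1t\log|x_t|\ge\varpi/2>0$. ∎

### B.5 Proof of Lemma B.3

(a) One of $-r$, $-z$, $|y|$ is at least $|u|/2$. If it is $-z$, then $Z\ge\varepsilon|u|$. Otherwise $\max R_\pm\ge\varepsilon|u|$.

(b) Every vector $-\nabla\ell$ has nonnegative inner product with $(0,1,0)$ and with $(1,1/10,0)$. So $z$ and $r+z/10$ do not decrease at non-flips.

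Suppose $r>0$ and $z\le-r/10$. Then $\ell_j\le N\max(\ell_1,\ell_2)$ for all $j$. Since $b_1,b_2\le-1/20$ and $c_3\le N^{-4}c_2$, a non-flip does not decrease $r$. As soon as $z>-r/10$, we have $r+z/10\ge0.99r$. Together with the fact that flips do not decrease the norm, this proves (b).

(c) Before the last step of a kick, $u$ moves by at most $(e^{40\Lambda\tau}-1)|u|\le\varepsilon|u|/10$. In the last step, $R_\pm$ and $Z$ have total load $\varrho\ge\Lambda\varepsilon|u|/2=5000|u|$, whereas $J=o(\varrho)$. Hence $r'\ge0.99\varrho$ and $|z'|\le\varrho/500$. The same computation applies to a single non-flip $h>s_0$.

(d) We treat $y\ge0$; the other sign is identical. The flip leads to
$$u'=(-r+\rho+w\nu-\bar bJ,\ \ -z+J,\ \ -y-\rho-\nu-\bar\sigma J),$$
where $\rho\le\nu$, $|\bar\sigma|\le1/2$, and $\bar b$ is an average of the $b_i$ of the active forms. Put $\Sigma=r+y+\nu+J$, so that $|u'|\le z+4\Sigma$.

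We claim that $|y'|-r'\ge\Sigma/100$. If $y>2wr$, this follows directly from (9). If $y\le2wr$, then $\rho=0$ and all active forms have $b_i\ge1/50$. The claim then follows from $|y'|\ge(y+\nu-J/2)/50$.

If $z\le4000\Sigma$, we conclude that $\max R_\pm(u')\ge\varepsilon|u'|$. Otherwise $Z(u')\ge z/1000-2\Sigma\ge\varepsilon|u'|$. ∎

### B.6 Proof of Proposition B.4

By homogeneity, assume $r=1$ initially. The **corridor** is the set $\{|y|\le2wr\}$. Let $I$ be the accumulated increase of $z$ in steps taken from the corridor. The **attempt** lasts until $r\ge2$, or $I\ge1/100$, or a flip is drawn.

In corridor steps, $\Delta r\ge-\Delta z/10$. In other steps, (9) gives $\Delta z\le2w\Delta r$. Inductively, $Z$ stays inactive, and as long as $I<1/100$,
$$r\ge0.999,\qquad-1/40\le z\le0.035+3wr.$$
So $|z|\le r/20$ during the attempt. If the attempt ends without a flip and with $I<1/100$, then the final point lies in $\mathcal S$ and has $r\ge2$.

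Since $\max(\ell_{N-1},\ell_N)\ge r/25$, every step $h>s_N$ ends the attempt. By (8), the attempt ends by a flip with probability at most $(\log\kappa)^{-c}$. It remains to bound $\mathbb P(I\ge1/100)$.

**Facts about the zigzag.** Suppose $|y|\le9w$, and let $i$ be the first active zigzag index. Then $N/5\le i\le4N/5$, and the following hold.

- (F1) Since $\ell_{j+2}=\ell_j+2\delta r$, we have $\ell_i\le2\delta r\le\ell_{i+2}$.
- (F2) We have $\langle\nabla\ell_j,\nabla\ell_{j'}\rangle\in[0.7,1.3]$. So zigzag loads decrease all zigzag forms.
- (F3) If $|y|\ge wr/2$, the combined zigzag displacement decreases $W_{\operatorname{sign}y}$.

To see (F3), note that a form $\ell_j$ which pushes $y$ outward satisfies $\ell_j=\ell_{j-5}+5\delta r-|y|<\ell_{j-5}$. So every active form of this kind has $j\ge i+5$. Their total load is negligible against that of $\ell_{i+2}$, which pushes inward.

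**A scenario that ends the attempt.** Start from a state with $|y|<8w$. Consider the following sequence of patterns, assuming throughout that the attempt has not already ended.

*Stage 1.* If some $W\in\{W_+,W_-\}$ is active, perform an $s_0$-release. The total zigzag load is $O(N^{-4})$, and by (F3) it does not increase $W$. The small steps reduce $W_+$ by a factor of at least $e^{\Lambda}$. The last step has $\tilde hc_0\in[\Lambda,8\Lambda]$. So we finish with $-w/10\le W\le0$, and all stiff forms are inactive.

*Stage 2.* Let $j$ be the current first active zigzag index. If $\ell_j<\delta/20$, perform an $s_j$-release and repeat this stage. Otherwise perform an $s_j$-kick and go on to Stage 3.

As in Stage 1, a release deactivates $\ell_j$. The total load of $\ell_j$ is at most $(1+8\Lambda e^{-\Lambda})\delta/20$, and that of the later forms is $O(N^{-4})$. Earlier forms stay inactive by (F2), and stiff forms stay inactive by (F3). Each form changes by at most $\delta/7$. By (F1), there are therefore at most two releases.

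Before the last step of the kick, $u$ moves by less than $\delta/100$. In that step, $\ell_j$ has load at least $\Lambda\delta/40$, and all other forms have total load $O(N^{-4})$. Hence $|\Delta y|\ge\Lambda\delta/100$, and we arrive at $|y|\ge8w$.

*Stage 3.* Perform the waits of Lemma B.2(b). Outside the corridor, (9) shows that $\partial_yg$ has the sign of $y$ and size between $c_0|y|/4$ and $3c_0|y|$. Before the last step of a wait, $|y|$ therefore keeps at least $90\%$ of its value. After the last step $H$, it has been multiplied in total by at least $0.9(Hc_0/4-1)\ge H/s_0$. We thus reach $|y|\ge8wN=160$ without entering the corridor. One further $s_0$-kick gives $r\ge2$, through $R_\pm$.

The scenario uses at most five kicks and releases. By Lemmas B.1 and B.2, its conditional probability is at least
$$\pi=c\,\mathcal L^{-6}N^{-1+(1+a)\theta}.$$

**Rounds.** A round follows the scenario up to and including the first draw that violates it. The first round starts as soon as $|y|<8w$, and after each round the next one starts as soon as $|y|<8w$ again. The expected number of rounds in the attempt is at most $1/\pi$.

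All corridor steps occur in Stages 1 and 2, which contain at most four patterns per round. By (F1), every draw in such a pattern of scale $s$ has $J\le C\delta\tilde h/s$. This includes the violating draw, so
$$\mathbb E[\min(J,1)\mid\text{past}]\le CA(Ns)/(Ns).$$
By Lemma B.1 and Lemma B.2(a), a round contributes at most $CN^{-1+(1+a/2)\theta}$ to $\mathbb E\min(I,1)$. Markov's inequality now gives
$$\mathbb P(I\ge1/100)\le C\mathcal L^6N^{-a\theta/2}\le C\mathcal L^{6-aC_0/10}.$$
The choice $C_0=110/a$ completes the proof. ∎

## C Proof of the Acceleration Theorem

### C.1 Idea of proof

We view (1) as gradient flow perturbed by jumps, one for the discretization error of each step. Motion at constant velocity causes no error, so errors are measured relative to a moving frame.

We bound a moment of order $p<1$ of the total error by induction on the time horizon. A horizon is divided into polylogarithmically many windows, each with its own frame. Since $1-p$ is of order $1/\mathcal L$, passing between sums and sums of $p$-th powers over these windows costs only a constant. The dimension enters once, in a length bound.

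### C.2 Main estimate and deduction of Theorem 3.4

Let $Q\ge8$ be the absolute integer fixed in Lemma C.4. Put
$$n=\lceil2\log_2\log\kappa\rceil,\quad K=Q^{n+1},\quad p=1-\frac1{\log K},\quad q=\frac\eta{\log K},\quad\gamma=1-q,$$
where $\eta=\eta(d)\le1/2$ is chosen at the end.

Multiply $f$ by $K^{-4}$. It is now $K^{-4}$-smooth and $4/T_*$-strongly convex, where $T_*=4\kappa K^4$, and the stepsizes are $h=\min(H,T_*)$. For $1\le s\le T_*$,
$$\mathbb E\min(h,s)=s^{1-\gamma},\qquad\mathbb E[h^p;\,h>s]\le2\eta s^{p-\gamma}. \tag{11}$$

Let $\Phi_t$ be the gradient flow. It is nonexpansive, and $|\nabla f|$ does not increase along it. A **perturbed flow** is a right-continuous path that follows $\Phi$ except for finitely many jumps. We write $P(t,t']$ for the total size of its jumps in $(t,t']$, and $P$ for the total size of all jumps.

**Definition** (Frames). For $v\in\mathbb R^d$, let $F_v=f+\langle v,\cdot\rangle-\min(f+\langle v,\cdot\rangle)$. A **$T$-frame at $x$** is a triple $(v,y,b)$, with $y:[-4T,4T]\to\mathbb R^d$ affine and $b>0$, such that
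$$F_v(y(t))\le b^2/T,\qquad|y(t)-x-tv|\le b\qquad(|t|\le4T).$$
Let $\beta_T(x)$ be the infimum of $b$ over all $T$-frames at $x$.

The function $\beta_T$ is $1$-Lipschitz. Every frame satisfies $|\dot y-v|\le b/(4T)$, and it restricts to an $s$-frame for each $s\le T$.

A **$T$-run** executes (1) until the stepsizes sum to at least $T$, or until a step $h>T$ is drawn. Such a step is not taken. By (11) and Wald's identity, a run makes at most $2T^\gamma$ draws in expectation.

We turn a run into a perturbed flow as follows. During a step $h_k$, follow $\Phi$ for time $h_k$ and then jump to $x_{k+1}$. After the run, follow $\Phi$. The total size of the jumps is the **error**
$$X=\sum_k|x_{k+1}-\Phi_{h_k}(x_k)|.$$

**Proposition C.1.** *There are $\eta,\Gamma>0$ and $\varepsilon\le1/10$, depending only on $d$, such that the following holds. For $1\le T\le T_*$ and every $T$-frame $(v,y,b)$ at the starting point, a $T$-run satisfies*
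$$\mathbb EX^p\le\varepsilon b^p,\qquad\mathbb E\sum_k|\nabla f(x_k)+v|^p\le\Gamma\,T^{\gamma-p}b^p.$$
*The sum is over the iterates at which a stepsize is drawn.*

*Proof of Theorem 3.4.* Split the iteration into $T_*$-runs. Their numbers of steps are i.i.d. with mean at most $2T_*^\gamma$. At a starting point $x\ne x^*$, use the frame $v=0$, $y\equiv x^*$, $b=|x-x^*|$. The run stays within $b+X$ of $x^*$. By strong convexity, it ends within $e^{-4}b+X$ of $x^*$.

Each run therefore reduces $\mathbb E|x-x^*|^p$ by a factor of at least $4$. By the Borel–Cantelli lemma, almost surely $|x_t-x^*|^p\le2^{-j}$ throughout the $j$-th run for all large $j$. The Lyapunov exponent is thus at most
$$-cT_*^{-\gamma}\le-cK^{-4}\kappa^{-1+q}.$$
Since $\log K\asymp\mathcal L$, the first claim follows.

Relative accuracy $\delta$ fails after $j$ runs with probability at most $4^{-j}/\delta$. So $C\log(e/\delta)$ runs suffice in expectation, and Wald's identity gives the second claim. ∎

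### C.3 Flows in a frame

In Sections C.3–C.5, $x(t)$ is a perturbed flow and $(v,y,b)$ is a $T$-frame at $x(0)$. Write
$$B=b+P,\qquad\vartheta=B/T,\qquad F=F_v,\qquad g=\nabla f+v,\qquad z(t)=x(t)-y(t).$$

**Lemma C.2.**

*(a) On $[0,3T]$ we have $|z|\le6B$ and, at the point $x(t)$,*
$$-C\vartheta^2\le|\nabla f|^2-|v|^2\le2|g|^2+C\vartheta^2.$$
*Between jumps, $\frac d{dt}F(x(t))\le-|g|^2/2+C\vartheta^2$.*

*(b) If $P=0$, then $|\nabla f|^2$ drops by at most $Cb^2/T^2$ on $[T/2,3T]$.*

*(c) Suppose that $|\nabla f|^2$ drops by $D$ along an exact flow on $[t_1,t_2]$. Then*
$$|x(t)-x(t_1)+(t-t_1)\nabla f(x(t_1))|\le(t-t_1)\sqrt D\qquad(t_1\le t\le t_2).$$
*If $t_2-t_1=8s$, then $\beta_s(x(t_1+4s))\le16s\sqrt D$.*

*Proof.* (a) Between jumps, $\dot z=-g+v-\dot y$. Convexity gives $\langle g,z\rangle\ge F(x)-b^2/T$, so
$$\tfrac12\tfrac d{dt}|z|^2\le-F(x)+b^2/T+|z|\,b/(4T). \tag{12}$$
Hence $\sqrt{|z|^2+b^2}$ grows at rate at most $5b/(4T)$ between jumps, which gives $|z|\le6B$.

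Convexity also gives $\langle g,y(t\pm T)-x(t)\rangle\le b^2/T$. Therefore $|\langle g,v\rangle|\le C\vartheta|g|+\vartheta^2$. The remaining claims follow from $\nabla f=g-v$ and $\frac d{dt}F=\langle g,v-g\rangle$.

(b) Integrating (12) gives a time $t_1\le T/4$ with $F(x(t_1))\le Cb^2/T$. Integrating the bound on $\frac d{dt}F$ and using $F\ge0$ gives a time $t_2\le T/2$ with $|g|\le Cb/T$. Now apply (a) at $t_2$ and at $3T$.

(c) Write $\nabla_r=\nabla f(x(r))$. By convexity,
$$0\le f(x(t))-f(x(t_1))-\langle\nabla_{t_1},x(t)-x(t_1)\rangle=\frac12\int_{t_1}^t\big(|\nabla_{t_1}|^2-|\nabla_r|^2-|\nabla_{t_1}-\nabla_r|^2\big)\,dr.$$
So $\int_{t_1}^t|\nabla_{t_1}-\nabla_r|^2dr\le(t-t_1)D$, and Cauchy–Schwarz gives the first claim. The displayed quantity equals $F_{v'}(x(t))$ for $v'=-\nabla_{t_1}$, and it is at most $(t-t_1)D/2$. For the second claim, use the velocity $v'$ and the chord from $x(t_1)$ to $x(t_2)$. ∎

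### C.4 A length bound

**Lemma C.3.** *The total variation of $z$ on $[0,2T]$ is at most $C_dB$.*

*Proof.* Lift the path to $\mathbb R^{d+1}$ by
$$\Psi(t)=\big(z(t),\ \Lambda(\vartheta t+P(0,t])\big),$$
where $\Lambda=\Lambda(d)$ is large. We first show that the future of $\Psi$ lies in a nearly acute cone.

Fix $t<t_1\le t_2\le2T$. Let $\bar x$ be the path that agrees with $x$ up to time $t$ and has no later jumps, and put $\bar z=\bar x-y$. Lemma C.2(a) applies to $\bar x$. Set
$$\lambda=\frac{t_2-t}{2T},\qquad\zeta=(1-\lambda)\bar z(t_2),\qquad e_i=\vartheta(t_i-t).$$
For $r\in[t,t_1]$ we have $y(r)+\zeta=(1-\lambda)\bar x(t_2)+\lambda y(r')$, where $r'=t_2-(t_2-r)/\lambda\in[-2T,2T]$. Convexity and $\frac d{dt}F\le C\vartheta^2$ give
$$\langle g(\bar x(r)),\zeta-\bar z(r)\rangle\le F(\bar x(t_2))+\lambda b^2/T-F(\bar x(r))\le C\vartheta e_2.$$
So $\sqrt{|\bar z(r)-\zeta|^2+e_2^2}$ has derivative at most $C\vartheta$. Integrate over $[t,t_1]$ and square. With $a_1=\bar z(t_1)-z(t)$ and $a_2=\zeta-z(t)$, we obtain
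$$|a_1|^2-2\langle a_1,a_2\rangle\le Ce_1(|a_2|+e_2).$$

Let $p_i=\Psi(t_i)-\Psi(t)$. Its last coordinate is $\Lambda\pi_i$, where $\pi_i=e_i+P(t,t_i]$ and $\pi_1\le\pi_2$. By nonexpansiveness, its first $d$ coordinates are within $C\pi_i\le C|p_i|/\Lambda$ of $a_i$. Hence
$$|p_1|^2-2\langle p_1,p_2\rangle\le\frac C\Lambda|p_1|(|p_1|+|p_2|).$$
For large $\Lambda$, this implies
$$|p_1|\le3|p_2|,\qquad\langle p_1,p_2\rangle\ge-\frac{|p_1||p_2|}{2(d+2)}. \tag{13}$$

Now let $\Psi_0,\ldots,\Psi_l$ be the values of $\Psi$ at increasing times, and fix $i<l$. Consider the unit vectors in the directions $\Psi_j-\Psi_i$ with $j>i$. By (13) and Carathéodory's theorem, every point of their convex hull has squared norm at least $1/(2(d+2))$. Using the point of minimal norm and (13) again, we find a spherical cap of measure at least $c_d$ on which
$$\langle\omega,\Psi_j-\Psi_i\rangle\ge c_d|\Psi_{i+1}-\Psi_i|\qquad\text{for all }j>i.$$

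For every unit vector $\omega$, the sequence $\min_{j\ge i}\langle\omega,\Psi_j\rangle$ is nondecreasing in $i$. Its average over $\omega$ therefore increases by at least $c_d|\Psi_{i+1}-\Psi_i|$ at step $i$. The total increase is at most the diameter of $\Psi$, which is at most $C\Lambda B$. ∎

### C.5 Frames on short windows

For $t\in[KQ^j,KQ^{j+1})$ with $j\ge0$, put $s(t)=Q^j$.

**Lemma C.4.** *Let $T\le T_*$, and let $K\le t_1<t_2<\cdots<T$ satisfy $t_{i+1}\ge t_i+s(t_i)$. There are at most $K^3$ such times, and*
$$\sum_i\beta_{s(t_i)}(x(t_i))\le\frac{Cb}{\log\kappa}+CP.$$

*Proof.* A level-$j$ interval is one of the form $[lQ^j,(l+1)Q^j)$. For such an interval $I$, put $\beta(I)=\sup_{t\in I}\beta_{|I|}(x(t))$.

Consider a level interval $[a,a+S)$ with $a\ge S$, and its $Q$ children. Apply Lemma C.2(b) and (c) to the exact flow from $x(a-S)$. The time intervals used in (c) overlap at most ten times. By Cauchy–Schwarz, the sum of $\beta$ over the children for this exact flow is at most $CQ^{-1/2}\beta_S(x(a-S))$. Fix $Q\ge8$ so that $CQ^{-1/2}\le1/2$. Nonexpansiveness and the Lipschitz property of $\beta$ then give
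$$\sum_{I\text{ child}}\beta(I)\le\tfrac12\beta\big([a-S,a)\big)+Q\,P(a-S,a+S]. \tag{14}$$

Fix $j$ with $KQ^j<T$. The times $t_i\in[KQ^j,KQ^{j+1})$ lie in distinct level-$j$ intervals, so there are at most $KQ$ of them. Apply (14) $n$ times to these intervals. All intervals that occur lie in $[KQ^j/2,KQ^{j+1}]\cap[0,2T]$. We end with at most $Q^2$ intervals of length $Q^{j+n}\le T/8$. Each of them has $\beta(I)\le CB$, as one sees by shifting the original frame in time.

These times therefore contribute at most $C2^{-n}B+CP(KQ^j/2,KQ^{j+1}]$. Sum over the at most $C\log\kappa$ values of $j$. Each jump is counted a bounded number of times, and $2^{-n}\le(\log\kappa)^{-2}$. The count of the times follows from $K\ge(\log\kappa)^2$. ∎

### C.6 Proof of Proposition C.1

Below, $o(1)$ tends to zero as $\kappa\to\infty$, uniformly in $f$, $T$ and the frame. The error $X$ is a bounded random variable, since a run has boundedly many steps of bounded size.

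**Short runs.** Let $T\le K$. Smoothness gives $|g(y(t))|^2\le2K^{-4}F(y(t))$. Together with $|z|\le6B$, this yields $|g|\le CK^{-2}(b+X)$ along the run. The error of a step $h$ is at most $2h\sup|g|$. Hence $X\le C(b+X)/K$, and so $X\le Cb/K$. There are at most $K$ draws, so both expectations in the proposition are $o(1)b^p$.

**Windows.** Let $T>K$, and assume the proposition for all horizons up to $T/K$. We divide the run into windows. Window $0$ is a $K$-run, and we put $s_0=K$. Window $i\ge1$ starts at some time $t_i<T$ and is an $s_i$-run, where $s_i=s(t_i)\le T/K$. The last window may be cut short, which only decreases its error and its sum over iterates.

If window $i$ ends by drawing $h\in(s_i,T]$, this **long step** is taken before the next window starts. In all cases $t_{i+1}\ge t_i+s_i$.

At the start of window $i\ge1$, choose an $s_i$-frame $(v_i,y_i,b_i)$ with $b_i\le\beta_{s_i}(x(t_i))+bK^{-4}$. Choosing from a countable dense family makes this measurable. Lemma C.4 gives $\sum_ib_i\le o(1)b+CX$. Lemma C.2(a), applied in the $i$-th frame, gives
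$$s_i|v_i-v|\le|z(t_i+s_i)-z(t_i)|+C\big(b_i+P(t_i,t_i+s_i]+bs_i/T\big).$$
By Lemma C.3, $\sum_is_i|v_i-v|\le C_d(b+X)$. There are at most $K^3$ terms and $K^{3(1-p)}=e^3$, so Hölder's inequality yields
$$\sum_{i\ge1}b_i^p\le o(1)b^p+CX^p,\qquad\sum_{i\ge1}(s_i|v_i-v|)^p\le C_d(b^p+X^p). \tag{15}$$

**The sum over iterates.** Define
$$\Xi=\mathbb E\sum_{i\ge0}s_i^{p-\gamma}\sum_{k\in\text{window }i}|g(x_k)|^p.$$
Since $s_i\le T$ and $p<\gamma$, the second claim of the proposition follows once $\Xi\le\Gamma b^p$.

In window $i\ge1$, we have $|g|^p\le|\nabla f+v_i|^p+|v_i-v|^p$. Condition on the past, and use the induction hypothesis and the bound $2s_i^\gamma$ on the expected number of draws. Window $0$ is a short run. With (15), we obtain
$$\Xi\le(o(1)\Gamma+C_d)\,b^p+(C\Gamma+C_d)\,\mathbb EX^p. \tag{16}$$

**The error.** By the induction hypothesis and (15), the errors inside the windows contribute at most $o(1)b^p+C\varepsilon\,\mathbb EX^p$ to $\mathbb EX^p$.

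Let $B_k$ be $b$ plus the error accumulated before step $k$. By Lemma C.2(a) and (c), a long step $h$ from $x_k$ has error at most $Ch(|g(x_k)|+B_k/T)$. By (11), long steps contribute at most
$$C\eta\,\Xi+C\eta\,T^{-p}\,\mathbb E\sum_i\sum_{k\in\text{window }i}s_i^{p-\gamma}B_k^p.$$
Since $B_k$ is determined before $h_k$ is drawn, (11) allows us to replace $s_i^{p-\gamma}$ by $s_i^{p-1}\min(h_k,s_i)$ in this expectation. It is therefore at most
$$2\,\mathbb E\Big[(b+X)^p\sum_is_i^p\Big]\le CT^p(b^p+\mathbb EX^p),$$
where we used $\sum_is_i\le2T$ and Hölder's inequality. Altogether,
$$\mathbb EX^p\le o(1)b^p+C\varepsilon\,\mathbb EX^p+C\eta\,(\Xi+b^p+\mathbb EX^p). \tag{17}$$

**Choice of constants.** The constants in (16) and (17) do not depend on $\Gamma$, $\varepsilon$ or $\eta$. First take $\Gamma=4C_d$, with $C_d$ from (16). Next take $\varepsilon\le1/10$ so small that $C\varepsilon\le1/4$ and $(C\Gamma+C_d)\varepsilon\le\Gamma/4$. Finally, by (16), we can take $\eta$ so small that the last term of (17) is at most $\frac\varepsilon8(b^p+\mathbb EX^p)$.

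For large $\kappa$, (17) now gives $\mathbb EX^p\le\varepsilon b^p$, and then (16) gives $\Xi\le\Gamma b^p$. This closes the induction. ∎
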